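# Limits of bias correction for the support vector machine in high-dimension, low-sample-size settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the hard-margin linear support vector machine (SVM) can be improved by correcting its intercept in high-dimension, low-sample-size (HDLSS) settings. Under moment assumptions alone, and for comparable class sizes, we give necessary and sufficient conditions for uniform consistency of the SVM, the bias-corrected SVM (BC-SVM), and the SVM with the best possible intercept. Suppose that norms are concentrated and that one-dimensional projections have bounded moments of order $q\in[2,4)$. With $N$ observations in dimension $d$, the BC-SVM works at the optimal squared mean distance $\Delta\gg(d/N)^{1/2}$ exactly when $N=o(d^{q/4})$. The best intercept works exactly when $\Delta\gg(d/N)^{1/2}+N^{4/q}/d$, and no other direction that separates the training data does better. In particular, there are populations with identity covariance matrices for which every bias correction is asymptotically no better than guessing, while a distance-based classifier is consistent.

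## 1. Introduction

In HDLSS classification, the number of variables far exceeds the number of observations, and little is usually known about the dependence among the variables. Let $\pi_1,\pi_2$ be distributions on $\mathbb R^d$ with means $\mu_i$ and covariance matrices $\Sigma_i$. We observe independent samples $x_{i1},\dots,x_{in_i}$ from $\pi_i$, with $n_i\ge2$, and classify a further independent observation $x_0$. Put $N=n_1+n_2$ and $\Delta=\|\mu_1-\mu_2\|^2$. All limits are taken as $d\to\infty$, and $a\asymp b$ means that $a/b$ is bounded away from $0$ and $\infty$. Throughout,
$$\operatorname{tr}(\Sigma_i)\asymp d,\qquad 0<\Delta=O(d),\qquad N/d\to0,$$
where $N$ may be bounded. We write $e(i)$ for the probability of misclassifying $x_0\in\pi_i$, and call a classifier *consistent* if $e(1)+e(2)\to0$.

Hall et al. (2005) and Chan and Hall (2009) studied the SVM through the geometry of HDLSS data. Aoshima and Yata (2014) proved consistency of a distance-based classifier under covariance conditions. Nakayama et al. (2017) identified the bias $\kappa=\operatorname{tr}(\Sigma_1)/n_1-\operatorname{tr}(\Sigma_2)/n_2$ of the SVM and introduced the BC-SVM. They proved its consistency when
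$$\frac{N\operatorname{Var}(\|x_{i1}-\mu_i\|^2)}{\Delta^2}\to0,\qquad \frac{N^2\operatorname{tr}(\Sigma_i^2)}{\Delta^2}\to0,\qquad \Delta=O(d/N).\tag{1}$$
These conditions impose no independence on the coordinates, but they force $N=o(d^{1/4})$. Nakayama et al. (2020) treated kernels. Nakayama (2026a) showed that the SVM fails for fixed $N$ when some eigenvalues have the order of the trace, and Nakayama (2026b) studied contaminated samples.

In machine learning, the same classifier is studied under the name of benign overfitting. Chatterji and Long (2021) and Cao et al. (2021) treated sub-Gaussian mixtures, and Tsigler et al. (2025) analyzed ridge and minimum-norm solutions. The closest results without sub-Gaussianity are those of Hashimoto et al. (2025), extended to an intercept by Kondo (2025). For weak signals, they assume nearly orthogonal noise vectors and verify this in models built from independent components. Here we allow arbitrary dependence and find the exact boundaries of consistency. These include the range of $N$ in which near orthogonality fails.

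A toy example shows what happens. Let $n_1=n_2$, $\Sigma_1=\Sigma_2=I_d$, $\operatorname{Var}(\|x_{i1}-\mu_i\|^2)=O(d)$ and $\Delta=d^{0.3}$, so that $\kappa=0$. Our results give the following.

- **(a)** If $N\asymp d^{0.45}$, the BC-SVM is consistent for all such populations.
- **(b)** If $N\asymp d^{0.55}$, the BC-SVM can have $e(1)\to1$. A different intercept always restores consistency.
- **(c)** If $N\asymp d^{0.7}$, there are populations for which every intercept gives $e(1)+e(2)\ge1-o(1)$, even an intercept chosen with knowledge of the populations.

The distance-based classifier is consistent in all three cases. Thus, additional observations first invalidate the bias formula and then destroy the direction of the SVM.

In Section 2, we prove a lower bound for all bias corrections and show that it is attained. In Section 3, we give the exact conditions for the BC-SVM. In Section 4, we compare the classifiers and give the examples behind (b) and (c). All proofs are in the Appendix.

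## 2. SVM with an Arbitrary Intercept in HDLSS Settings

In this section, we find when the direction of the SVM can be used for consistent classification.

### 2.1. Hard-margin linear SVM and separating rules

Let $\mathcal C_i$ be the convex hull of the sample from $\pi_i$. Let $\hat x_i\in\mathcal C_i$, $i=1,2$, be a closest pair of points, and put $\omega=\hat x_2-\hat x_1$. The data are separable exactly when $\omega\ne0$. In that case the SVM is
$$\hat y(x)=\frac{2\omega^T\{x-(\hat x_1+\hat x_2)/2\}}{\|\omega\|^2}=\frac{\|x-\hat x_1\|^2-\|x-\hat x_2\|^2}{\|\omega\|^2},\tag{2}$$
and
$$\hat y\le-1\ \text{ on }\mathcal C_1,\qquad \hat y\ge1\ \text{ on }\mathcal C_2.\tag{3}$$
See Bennett and Bredensteiner (2000). A negative value assigns $x_0$ to $\pi_1$, and a nonnegative value assigns it to $\pi_2$. In all our positive results and counterexamples, the data are separable with probability tending to one, so the decision made on nonseparable data is immaterial.

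A *separating rule* is a linear classifier $w^Tx+b$ with the following properties.

- The vector $w$ is a function of the training data, and $\max_jw^Tx_{1j}<\min_jw^Tx_{2j}$ whenever the data are separable.
- The intercept $b$ is any function of the training data and of the true pair $(\pi_1,\pi_2)$.

The SVM with any correction of its intercept is a separating rule.

### 2.2. Moment classes and a benchmark

Fix $q\in[2,4)$ and sequences $\lambda,V,\Delta$ with $1\le\lambda\le d$, $V\ge\lambda d$ and $0<\Delta\le d$. For $K\ge1$, let $\mathcal P(K)$ consist of all pairs with $\|\mu_1-\mu_2\|^2=\Delta$ such that, for $i=1,2$,
$$\frac dK\le\operatorname{tr}(\Sigma_i)\le Kd,\qquad \sup_{\|a\|=1}E|a^T(x_{i1}-\mu_i)|^q\le(K\lambda)^{q/2},\qquad \operatorname{Var}(\|x_{i1}-\mu_i\|^2)\le KV.$$
For $q=2$, the middle condition just says $\lambda_{\max}(\Sigma_i)\le K\lambda$. The restriction $V\ge\lambda d$ allows Gaussian populations with eigenvalues $O(\lambda)$.

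A classifier is *uniformly consistent* if $\sup_{\mathcal P(K)}\{e(1)+e(2)\}\to0$ for every fixed $K$. **In statements about $\mathcal P(K)$, we assume $n_1\asymp n_2$.** Our first condition is

**(C-i)** $\quad\dfrac{\lambda+(\lambda d/N)^{1/2}}{\Delta}\to0$.

**Lemma 1.** *A uniformly consistent classifier based on the data exists if and only if (C-i) holds. Under (C-i), the classifier of Aoshima and Yata (2014) is uniformly consistent.*

This benchmark is essentially known; see Ndaoud (2022) for the isotropic Gaussian boundary. We include a short proof because we also need it for intercepts that depend on the populations.

### 2.3. A sharp lower bound for all bias corrections

Separating the training data imposes one further condition:

**(C-ii)** $\quad\min\left\{\dfrac{N^{2/q}\lambda}{\Delta},\ \dfrac{N^{4/q}\lambda^2}{d\Delta}+\dfrac{NV}{d^2}\right\}\to0$.

**Lemma 2.** *Assume (C-i) and (C-ii). For every sequence of pairs in $\mathcal P(K)$, we have $\omega^T(\mu_2-\mu_1)=\Delta\{1+o_p(1)\}$ and*
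$$\frac2\Delta\,\omega^T\Big(x_0-\frac{\mu_1+\mu_2}2\Big)=(-1)^i+o_p(1)\quad\text{when }x_0\in\pi_i.$$

**Theorem 1.** *A uniformly consistent separating rule exists if and only if (C-i) and (C-ii) hold. In that case one may take $w=\omega$.*

The unknown intercept in Lemma 2 can be replaced at the cost of two observations.

**Corollary 1.** *Let $\omega'$ be computed without $x_{1n_1}$ and $x_{2n_2}$. Under (C-i) and (C-ii), the classifier $\omega'^T\{x_0-(x_{1n_1}+x_{2n_2})/2\}$ is uniformly consistent.*

**Remark 1.** Under the assumptions of Lemma 2, the Gram matrix of the centered observations may be singular. We therefore do not approximate the Lagrange multipliers. We construct instead a vector close to $\mu_2-\mu_1$ that is almost orthogonal to every centered observation. Correcting an observation along its own noise vector is a familiar device in benign overfitting; see Chatterji and Long (2021). Our proof truncates and centers these corrections and then bounds their interactions.

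For the SVM with its own intercept, we need

**(C-iii)** $\quad\dfrac{d}{N\Delta}\to0$.

**Theorem 2.** *The SVM is uniformly consistent if and only if (C-i), (C-ii) and (C-iii) hold.*

## 3. Bias-Corrected SVM

Let $\bar x_i$ and $S_i$ be the sample mean and the unbiased sample covariance matrix for $\pi_i$. The BC-SVM of Nakayama et al. (2017) is
$$\hat y_{BC}(x)=\hat y(x)-\frac{\hat\kappa}{\hat\Delta_*},\qquad \hat\kappa=\frac{\operatorname{tr}(S_1)}{n_1}-\frac{\operatorname{tr}(S_2)}{n_2},\qquad \hat\Delta_*=\|\bar x_1-\bar x_2\|^2.$$
Put $\Delta_*=E(\hat\Delta_*)=\Delta+\sum_i\operatorname{tr}(\Sigma_i)/n_i$.

We first weaken (1) for an individual sequence of populations, allowing arbitrary imbalance. Let $n=\min(n_1,n_2)$. Let $\lambda_0$, $\tau_0$ and $V_0$ be the maxima over $i$ of $\lambda_{\max}(\Sigma_i)$, $\operatorname{tr}(\Sigma_i^2)$ and $\operatorname{Var}(\|x_{i1}-\mu_i\|^2)$, respectively. We use the following assumptions.

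**(D-i)** $\quad\dfrac{\lambda_0}{\Delta}+\dfrac{\tau_0}{n\Delta^2}+\dfrac{V_0}{nd\Delta}\to0$.

**(D-ii)** $\quad NV_0/d^2\to0$.

**(D-iii)** $\quad$ Either $N^2\tau_0/d^2\to0$; or $n_1\asymp n_2$, the pairs belong to $\mathcal P(K)$, and $N^{4/q}\lambda/d\to0$.

**Lemma 3.** *Let $G$ be the Gram matrix of the $N$ vectors $x_{ij}-\mu_i$. Under (D-ii) and (D-iii), $\|G-E(G)\|=o_p(d)$ in operator norm.*

**Theorem 3.** *Under (D-i) to (D-iii), the BC-SVM is consistent, and*
$$\frac{\Delta_*}{\Delta}\hat y_{BC}(x_0)=(-1)^i+o_p(1)\quad\text{when }x_0\in\pi_i.$$

**Remark 2.** Since $\lambda_0\le\tau_0^{1/2}$ and $\Delta=O(d)$, the first two conditions in (1) imply (D-i) to (D-iii). Thus Theorem 3 contains Theorem 2 and Corollary 3 of Nakayama et al. (2017), and the third condition in (1) can be dropped.

The next theorem shows that no further improvement is possible over $\mathcal P(K)$, except where the SVM needs no correction. Consider

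**(C-iv)** $\quad\min\left\{\dfrac d{N\Delta},\ \dfrac{N^{4/q}\lambda}{d}+\dfrac{NV}{d^2}+\dfrac{V}{Nd\Delta}\right\}\to0$.

**Theorem 4.** *The BC-SVM is uniformly consistent if and only if (C-i), (C-ii) and (C-iv) hold.*

**Remark 3.** The three summands in (C-iv) correspond to three ways in which $\hat\kappa$ can be wrong. Two noise vectors may cancel, or one noise vector may be short. Also, the bias depends on a harmonic mean of the squared norms, whereas $\hat\kappa$ uses an arithmetic mean. For bounded $N$, Theorem 4 reduces to $\lambda d/\Delta^2\to0$ and $V/(d\Delta)\to0$.

## 4. Performances of the SVMs for Bounded Eigenvalues

In this section, we take $\lambda=1$ and $V=d$, which are the orders for standard Gaussian noise.

### 4.1. Exact exponents

**Corollary 2.** *Let $N\asymp d^\gamma$ and $\Delta=d^\beta$, where $0\le\gamma<1$ and $\beta\le1$. Each classifier in Table 1 is uniformly consistent if and only if $\beta$ is strictly larger than its threshold.*

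**Table 1.** Thresholds for uniform consistency.

| Classifier | Threshold for $\beta$ | Infimum over $\gamma$ | Infimum at $q=2$ |
|---|---|---|---|
| Best classifier | $(1-\gamma)/2$ | $0$ | $0$ |
| Best separating rule; SVM with best intercept | $\max\{(1-\gamma)/2,\ 4\gamma/q-1\}$ | $\frac{4-q}{8+q}$ | $1/5$ |
| BC-SVM | $(1-\gamma)/2$ if $\gamma<q/4$; $\ \max\{1-\gamma,\ 4\gamma/q-1\}$ if $\gamma\ge q/4$ | $\frac{4-q}{8}$ | $1/4$ |
| SVM | $\max\{1-\gamma,\ 4\gamma/q-1\}$ | $\frac{4-q}{4+q}$ | $1/3$ |

By comparison, (1) covers only $1/2+\gamma<\beta\le1-\gamma$. The threshold of the BC-SVM doubles at $\gamma=q/4$. No bias correction is optimal once $\gamma>3q/(8+q)$, which is $\gamma>3/5$ for $q=2$. If fourth moments of projections are bounded, we may take $q$ arbitrarily close to $4$, and the BC-SVM then attains the optimal threshold for every $\gamma<1$. Four moments are therefore exactly what is needed for optimality at all these exponents.

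### 4.2. Examples: identity covariance matrices

**Theorem 5.** *Let $n_1=n_2$.*

*(i) Suppose $\Delta\to\infty$ and $\Delta=o(N^{4/q}/d)$. For some $K$, there are pairs in $\mathcal P(K)$ with $\Sigma_1=\Sigma_2=I_d$ whose samples are almost surely separable and for which every separating rule satisfies $\liminf\{e(1)+e(2)\}\ge1$.*

*(ii) Let $\pi_1=N_d(\mu_1,I_d)$. Let $\pi_2$ be the law of $\mu_2+d^{1/2}\xi$, where $\xi$ is uniform on the $2d$ signed coordinate vectors, so that $\Sigma_2=I_d$. If $N^2/d\to\infty$ and $\Delta=o(d/N)$, then $e(1)\to1$ for both the SVM and the BC-SVM.*

**Remark 4.** Both examples rest on the birthday problem. The coordinate distribution in (ii) is a standard example in random matrix theory (Vershynin, 2012). The scale $d^{q/4}$ appears, for $q>4$, in the restricted isometry bounds of Guédon et al. (2017). Wald et al. (2023) proved a lower bound for interpolating linear classifiers in a different problem, concerning invariance across environments.

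**Remark 5.** Our necessary conditions concern the worst case over $\mathcal P(K)$ with $n_1\asymp n_2$. When $n_1/n_2$ tends to $0$ or $\infty$, we have only the sufficient conditions of Theorem 3. Soft-margin SVMs that do not separate the training data are outside the scope of Theorem 1.

## Appendix A

We number the observations $x_1,\dots,x_N$ and let $J_i$ be the index set of the sample from $\pi_i$. For $j\in J_i$, put $z_j=x_j-\mu_i$ and $t_j=(-1)^i$. Define $z_0$ in the same way. Let
$$\mu=\mu_2-\mu_1,\qquad \bar z_i=\bar x_i-\mu_i,\qquad u_i=\hat x_i-\mu_i.$$
Then $u_i$ is a convex combination of $\{z_j:j\in J_i\}$, and
$$\omega=\mu+u_2-u_1,\qquad \|\omega\|^2\le\hat\Delta_*=O_p(\Delta+d/n).\tag{A.1}$$

The letters $c,C$ denote positive constants independent of $d$, and "w.h.p." means with probability tending to one. To prove uniform consistency, it suffices to treat an arbitrary sequence of pairs in $\mathcal P(K)$. When a minimum of two terms tends to zero, we may assume by passing to subsequences that one fixed term does.

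We use four known results.

**(T1)** (Rosenthal, 1970.) For independent centered variables $X_j$ and $r\ge2$,
$$E\Big|\sum X_j\Big|^r\le C_r\Big\{\sum E|X_j|^r+\Big(\sum EX_j^2\Big)^{r/2}\Big\}.$$

**(T2)** (Tropp, 2015, Theorem 5.1.1.) For independent positive semidefinite $m\times m$ matrices with $\|X_j\|\le R$, we have $E\|\sum X_j\|\le2\|\sum EX_j\|+R\log m$.

**(T3)** (Vershynin, 2012, Corollary 5.35.) The smallest singular value of an $m_1\times m_2$ standard Gaussian matrix, $m_1\ge m_2$, is at least $m_1^{1/2}-m_2^{1/2}-t$ with probability at least $1-2e^{-t^2/2}$.

**(T4)** (Bennett et al., 1975.) For $q\ge2$, an $m\times d'$ matrix of independent random signs has expected $\ell_2\to\ell_q$ norm at most $C_q\max(m^{1/q},d'^{1/2})$.

By (T4), for any $m$ and any $d'\le d$, we can fix $f_1,\dots,f_m\in\{-1,1\}^{d'}$ with the following property. If the *label* $(\sigma,l)$ is uniform on $\{-1,1\}\times\{1,\dots,m\}$ and $\zeta=\sigma f_l$, then $\zeta$ is symmetric and
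$$\|\zeta\|^2=d',\qquad \sup_{\|a\|=1}E|a^T\zeta|^q\le C(1+d^{q/2}/m).\tag{A.2}$$

**Lemma A.1.** *Consider two groups of sizes $N_1\asymp N_2$. Independently, each member is marked with probability $p$ and receives one of $2m$ equally likely labels. Put $\Lambda=N_1N_2p^2/(2m)$. With probability at least $(1+\Lambda^{-1}+C\Lambda^{-1/2})^{-1}$, two marked members of different groups have the same label.*

*Proof.* Let $W$ count such pairs, so that $EW=\Lambda$. Distinguishing identical, disjoint and overlapping pairs gives
$$EW^2\le\Lambda+\Lambda^2+\Lambda(N_1+N_2)p/(2m)\le\Lambda+\Lambda^2+C\Lambda^{3/2}.$$
Now use $P(W>0)\ge(EW)^2/EW^2$. ∎

**Lemma A.2.** *Let $\pi_1=N_d(\mu_1,MI_d)$, and let $\pi_2$ be arbitrary. Then w.h.p. $\|\omega\|^2\ge Md/(2n_1)$, and*
$$\hat y(\mu_1)\ge1-2\|x-\mu_1\|/\|\omega\|\quad\text{for every }x\in\mathcal C_2.$$

*Proof.* Condition on the second sample. Let $\Pi$ project onto the orthogonal complement of the span of $\{x_j-\mu_1:j\in J_2\}$. Its rank is at least $d-n_2$, and $\Pi\omega=-\Pi u_1$. The coefficient vector of $u_1$ has squared norm at least $1/n_1$. Hence (T3) and $N=o(d)$ give the first claim. The second follows from (3), since the gradient of $\hat y$ has norm $2/\|\omega\|$. ∎

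### Proof of Lemma 1

*Sufficiency.* Suppose $\lambda_0/\Delta\to0$ and $\tau_0/(n\Delta^2)\to0$. On $\mathcal P(K)$ these follow from (C-i), because $\lambda_0\le K\lambda$ and $\tau_0\le K^2\lambda d$. The variables $\mu^Tz_0$, $\mu^T\bar z_i$, $z_0^T\bar z_i$ and
$$\|\bar z_i\|^2-\frac{\operatorname{tr}(S_i)}{n_i}=\sum_{j\ne k\in J_i}\frac{z_j^Tz_k}{n_i(n_i-1)}\tag{A.3}$$
have second moments $O(\lambda_0\Delta+\tau_0/n)=o(\Delta^2)$. Thus
$$\|x_0-\bar x_1\|^2-\|x_0-\bar x_2\|^2-\hat\kappa=(-1)^i\Delta+o_p(\Delta)\quad\text{when }x_0\in\pi_i.\tag{A.4}$$
The left side is twice the discriminant function of Aoshima and Yata (2014).

*Necessity.* If (C-i) fails, there is a constant $M\ge1$ with $\min\{\Delta/\lambda,N\Delta^2/(\lambda d)\}\le M$ along a subsequence. Let $m=\lceil d/\lambda\rceil$. Take Gaussian populations with common covariance $\operatorname{diag}(M\lambda I_m,I_{d-m})$ and means
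$$\mu_2=-\mu_1=\theta(\sigma_1,\dots,\sigma_m,0,\dots,0)^T,\qquad 4m\theta^2=\Delta,$$
where the $\sigma_l$ are independent random signs. All these pairs belong to one class $\mathcal P(K)$.

A sufficient statistic for the signs and the class of $x_0$ consists of the first $m$ coordinates of $Y=(NM\lambda)^{-1/2}\sum_jt_jx_j$ and of $X=(M\lambda)^{-1/2}x_0$. Put $\alpha_2=\theta/(M\lambda)^{1/2}$ and $\alpha_1=N^{1/2}\alpha_2$. After averaging over the signs, the pairs $(Y_l,X_l)$ are i.i.d. When $x_0\in\pi_i$, each pair has density
$$1+(-1)^iT,\qquad T=\tanh(\alpha_1Y_l)\tanh(\alpha_2X_l),$$
with respect to the product $Q$ of its marginals, which does not depend on $i$.

Since $\tanh^2t\le\min(1,t^2)$, we have $E\tanh^2(\alpha_1Y_l)\le\min(1,2\alpha_1^2)$, and likewise for $X_l$. Therefore
$$mE_QT^2\le2m\alpha_2^2\min(1,2\alpha_1^2)\le\frac1{2M}\min\Big\{\frac\Delta\lambda,\frac{N\Delta^2}{\lambda d}\Big\}\le\frac12.$$
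The Hellinger affinity of the two hypotheses is $\{E_Q(1-T^2)^{1/2}\}^m\ge1-mE_QT^2\ge1/2$. The sum of the errors of a test is at least half the squared affinity. Hence every classifier has $e(1)+e(2)\ge1/8$ for some choice of signs. ∎

### Proof of Lemma 2

By (A.1) and (C-i), $\omega^Tz_0=O_p\{(\lambda\Delta+\lambda d/N)^{1/2}\}=o_p(\Delta)$. It therefore suffices to prove
$$\mu^T(u_2-u_1)=o_p(\Delta).\tag{A.5}$$
If $N^{2/q}\lambda/\Delta\to0$, then $E\max_j|\mu^Tz_j|^q\le N(K\lambda\Delta)^{q/2}=o(\Delta^q)$, which gives (A.5). So assume
$$NV/d^2\to0,\qquad \eta:=N\lambda^{q/2}(d\Delta)^{-q/4}\to0.$$

*Step 1: a correction of $\mu$.* Fix $\varepsilon\in(0,1)$. Constants below may depend on $\varepsilon$. Put
$$\tilde z_j=z_j\,1\{d/(2K)\le\|z_j\|^2\le2Kd\}.\tag{A.6}$$
By Chebyshev's inequality, w.h.p. $\tilde z_j=z_j$ for all $j$. Define
$$\phi_j=\mu^Tz_j\,1\{|\mu^Tz_j|>\varepsilon\Delta\},\qquad \psi_j=\frac{\phi_j\tilde z_j}{\|\tilde z_j\|^2},\qquad g=\sum_{j=1}^N(\psi_j-E\psi_j),$$
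with $\psi_j=0$ when $\tilde z_j=0$. We have $\|\psi_j\|\le C|\phi_j|d^{-1/2}$ and $E\phi_j^2\le(\varepsilon\Delta)^{2-q}(K\lambda\Delta)^{q/2}$. Hence
$$\frac{(\Delta+d/N)E\|g\|^2}{\Delta^2}\le C\Big\{\eta\Big(\frac\Delta d\Big)^{1-q/4}+\Big(\frac\lambda\Delta\Big)^{q/2}\Big\}\to0.$$
By (A.1), $\|u_2-u_1\|^2=O_p(\Delta+d/N)$. It follows that
$$g^T(u_2-u_1)=o_p(\Delta).\tag{A.7}$$

*Step 2: interactions between the corrections.* For $j\ne k$, let $U_{jk}=\psi_j^T\tilde z_k/\Delta$. Write $E_k$ for expectation given $z_k$. Conditioning on $z_j$ gives
$$E|U_{jk}|^q\le C\lambda^{q/2}\Delta^{-q}E\|\psi_j\|^q\le C\eta^2/N^2.\tag{A.8}$$
The Cauchy–Schwarz inequality gives, for every value of $z_k$,
$$E_k|U_{jk}|^{q/2}\le\frac{C\{E|\mu^Tz_j|^q\,E_k|z_j^T\tilde z_k|^q\}^{1/2}}{(d\Delta)^{q/2}}\le\frac{C\eta}N.\tag{A.9}$$

Let $U'_{jk}=U_{jk}1\{|U_{jk}|\le1\}$. By (A.8), w.h.p. $U'_{jk}=U_{jk}$ for all $j\ne k$. By (A.9) and $q\ge2$, we also have $\sum_{j\ne k}|E_k(U_{jk}-U'_{jk})|\le C\eta$ for every $k$.

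Set $r=2q/(4-q)$. Then $r\ge q$ and $2=(1-2/r)(q/2)+(2/r)q$. Hölder's inequality and (A.9) yield
$$\Big(\sum_{j\ne k}E_k|U'_{jk}|^2\Big)^{r/2}\le(C\eta)^{r/2-1}\sum_{j\ne k}E_k|U_{jk}|^q.$$
Moreover, $|U'_{jk}|^r\le|U_{jk}|^q$. Apply (T1) given $z_k$, sum over $k$, and use (A.8):
$$\sum_kE\Big|\sum_{j\ne k}(U'_{jk}-E_kU'_{jk})\Big|^r\le C\sum_k\sum_{j\ne k}E|U_{jk}|^q\le C\eta^2\to0.$$
Consequently,
$$\max_k\Big|\sum_{j\ne k}(U_{jk}-E_kU_{jk})\Big|=o_p(1).\tag{A.10}$$

*Step 3: conclusion.* When $\tilde z_k=z_k$, we have $\psi_k^Tz_k=\phi_k$, and so
$$(\mu-g)^Tz_k=(\mu^Tz_k-\phi_k)+(E\psi_k)^T\tilde z_k-\Delta\sum_{j\ne k}(U_{jk}-E_kU_{jk}).$$
In absolute value, the first term is at most $\varepsilon\Delta$, and the second is at most $C(\lambda\Delta)^{1/2}=o(\Delta)$. By (A.10), $\max_k|(\mu-g)^Tz_k|\le\varepsilon\Delta+o_p(\Delta)$. The same bound holds for the convex combinations $u_1$ and $u_2$. With (A.7), this gives $|\mu^T(u_2-u_1)|\le2\varepsilon\Delta+o_p(\Delta)$. Since $\varepsilon$ is arbitrary, (A.5) follows. ∎

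### Proofs of Theorem 1 and Corollary 1

Sufficiency in Theorem 1 is Lemma 2. The proof of that lemma also applies to samples of sizes $n_i-1\ge1$. The omitted observations are independent of $\omega'$, so $\omega'^T(x_{in_i}-\mu_i)=o_p(\Delta)$. This proves Corollary 1.

*Necessity of (C-i).* Use the Gaussian pairs from the proof of Lemma 1, and condition on the training data. If $w^T\mu\ge0$, the sum of the two errors is minimized by $b=0$. If $w^T\mu<0$, the sum is at least $1$ for every $b$. In both cases it is at least half the sum for the classifier $w^Tx$, which depends only on the data. Thus $e(1)+e(2)\ge1/16$ for some pair.

*Necessity of (C-ii).* Suppose (C-i) holds and (C-ii) fails. Along a subsequence, $\Delta=O(N^{2/q}\lambda)$ and one of the following cases occurs. In each, we choose a probability $p\le1/4$ and a symmetric random vector $\zeta\in\mathbb R^{d-1}$.

- **Case I:** $d\Delta=O(N^{4/q}\lambda^2)$. Take $p=c_0(\lambda/\Delta)^{q/2}$ for a constant $c_0\in(0,1/4]$. Take $\zeta$ as in (A.2), with $m=\lceil(d/\Delta)^{q/2}\rceil$.
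- **Case II:** $d^2=O(NV)$. Take $p=1/N$ and $\zeta=0$.

Let $\theta=\Delta^{1/2}/\{2(1-2p)\}$ and $h\sim N_{d-1}(0,I_{d-1})$. Define $\pi_i$ as the law of
$$x=\begin{cases}((-1)^i\theta,\ h)&\text{with probability }1-p\quad\text{(typical)},\\ (-(-1)^i\theta,\ \zeta)&\text{with probability }p\quad\text{(atypical)}.\end{cases}\tag{A.11}$$
Then $\|\mu\|^2=\Delta$ and $\theta^2\le\Delta$.

We check the moment conditions. In both cases $p\Delta^{q/2}=O(\lambda^{q/2})$, and hence $p\Delta\le p^{2/q}\Delta=O(\lambda)$. The centered first coordinate has $s$th absolute moment $O(p\Delta^{s/2})$ for each fixed $s\ge1$. Thus its $q$th moment is $O(\lambda^{q/2})$, and its fourth moment is $O(\lambda\Delta)=O(V)$. By (A.2),
$$pE|a^T\zeta|^q\le Cp(1+\Delta^{q/2})=O(\lambda^{q/2})\quad\text{for }\|a\|=1.$$
The squared norm of the last $d-1$ coordinates has mean between $3(d-1)/4$ and $d$. Its variance is at most $2d$ in Case I, and at most $2d+d^2/N=O(V)$ in Case II. The pairs therefore belong to one class $\mathcal P(K)$.

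The data are almost surely separable when $N\le d-1$. Indeed, the sampled Gaussian vectors are linearly independent modulo the span of the sampled $\zeta$'s. We can thus choose $w'$ orthogonal to those $\zeta$'s and such that $w=(-1,w')$ satisfies $w^Tx_j=t_j\theta$ for all $j$.

Let $\mathcal T$ be the event that two atypical observations, one from each sample, have the same $\zeta$. In Case I, apply Lemma A.1 with
$$\Lambda\asymp\{N^{4/q}\lambda^2/(d\Delta)\}^{q/2}\tag{A.12}$$
to obtain $P(\mathcal T)\ge c$. In Case II, $P(\mathcal T)=\prod_i\{1-(1-1/N)^{n_i}\}\ge c$.

On $\mathcal T$, we have $x_j-x_k=(2\theta,0)$ for some $j\in J_1$ and $k\in J_2$. Every separating direction $w$ therefore has a negative first coordinate. Then $w^Tx$ is stochastically larger for a typical observation from $\pi_1$ than for one from $\pi_2$. Whatever the intercept, the two error probabilities for typical observations sum to at least $1$. Hence
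$$e(1)+e(2)\ge(1-p)P(\mathcal T),\tag{A.13}$$
which is bounded away from zero. ∎

### Proof of Theorem 2

Assume (C-i) to (C-iii). Then $\|\bar z_i\|^2=o_p(\Delta)$ and $\hat\Delta_*=\Delta\{1+o_p(1)\}$. Lemma 2 and (A.1) give $\|\omega-\mu\|^2=o_p(\Delta)$, so that $\omega^T(u_2-u_1)=o_p(\Delta)$. Applying (3) to the sample means gives
$$\omega^T\bar z_1\le\omega^Tu_1,\qquad \omega^Tu_2\le\omega^T\bar z_2.$$
Since $\omega^T\bar z_i=o_p(\Delta)$, it follows that $\omega^Tu_i=o_p(\Delta)$ for $i=1,2$. Also, $\hat\kappa=O_p(d/N)=o_p(\Delta)$. By (2) and Lemma 2,
$$\hat y(x_0)=(-1)^i+o_p(1),\qquad \hat y_{BC}(x_0)=(-1)^i+o_p(1)\quad\text{when }x_0\in\pi_i.\tag{A.14}$$

Conversely, (C-i) and (C-ii) are necessary by Theorem 1. If (C-iii) fails, then $\Delta=O(d/N)$ along a subsequence. Take $\pi_1=N_d(\mu_1,MI_d)$ and $\pi_2=N_d(\mu_2,I_d)$. W.h.p., $\|\bar x_2-\mu_1\|^2\le Cd/N$, with $C$ independent of $M$. For a large constant $M$, Lemma A.2 gives $\hat y(\mu_1)\ge0$ w.h.p. By the symmetry of $\pi_1$, $e(1)\ge1/2-o(1)$. ∎

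### Proof of Lemma 3

The diagonal part of $G-E(G)$ has norm $o_p(d)$ by (D-ii). The off-diagonal part has expected squared Frobenius norm at most $N^2\tau_0$. This settles the first alternative in (D-iii).

For the second alternative, we follow the decoupling method of Vershynin (2012, Section 5.5.2), after removing the large entries to avoid a logarithmic loss. Let $y_j=d^{-1/2}\tilde z_j$, with $\tilde z_j$ as in (A.6). Let $U$ now denote the matrix with zero diagonal and entries $U_{jk}=y_j^Ty_k$ for $j\neq k$. It suffices to show that $\|U\|=o_p(1)$.

Put $\rho=\lambda/d$, $L=\log(1/\rho)$ and $t=\rho^{1/10}$. We have $N\rho^{q/4}\to0$. Hence $\rho\to0$, and eventually $\log N\le L$ and $t<1/L$. Given $y_k$, the entries of row $k$ are independent, with $q$th moments at most $C\rho^{q/2}$ and second moments at most $C\rho$. This has three consequences.

1. $\sum_{j,k}|U_{jk}|^q=o_p(1)$.
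2. W.h.p., no row has two entries exceeding $t$ in absolute value. The probability of the contrary is at most $CN^3\rho^qt^{-2q}\le C\rho^{q/20}$.
3. W.h.p., every row satisfies $\sum_jU_{jk}^21\{|U_{jk}|\le t\}\le CN\rho+2Lt^2\le\rho^c$. To see this, apply $Ee^X\le e^{2EX}$, valid for $0\le X\le1$, to the summands divided by $t^2$. The total failure probability is at most $Ne^{-2L}$. The last inequality uses $q<4$.

Call an entry *large* if its absolute value exceeds $1/L$. Let $B$ be the set of indices of rows with a large entry. By the first consequence, w.h.p. $\#B\le L^q$. We work on the intersection of these events.

Write $U=U^{(1)}+U^{(2)}+W$. Here $U^{(1)}$ keeps the large entries, $W$ keeps the entries with both indices outside $B$, and $U^{(2)}$ keeps the rest. The matrix $U^{(1)}$ has at most one nonzero entry in each row and column, so $\|U^{(1)}\|\le\max|U_{jk}|=o_p(1)$. In a row indexed by $B$, all entries other than the large one are at most $t$ in absolute value. Hence $\|U^{(2)}\|_F^2\le2L^q\rho^c\to0$. Every row of $U$ indexed outside $B$ has squared norm at most $L^{-2}+\rho^c\le2/L^2$.

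For $J\subset\{1,\dots,N\}$ and $k\notin J$, put $h_k=(U_{jk})_{j\in J}$ and
$$Q_J=\Big\|\sum_{k\notin J}h_kh_k^T\,1\{\|h_k\|^2\le2/L^2\}\Big\|.$$
The $J\times J^c$ block of $W$ has squared norm at most $Q_J$. Since $W$ has zero diagonal, it equals four times the average of these blocks, padded with zeros. Thus $\|W\|^2\le16\cdot2^{-N}\sum_JQ_J$ w.h.p.

Let $G_J$ be the Gram matrix of $\{y_j:j\in J\}$. Given these vectors only, the $h_k$ are independent, and their second moment matrices have norm at most $K\rho\|G_J\|$. By (T2),
$$E\frac{Q_J}{1+\|G_J\|}\le2KN\rho+\frac2L\to0$$
uniformly in $J$. Since $\|G_J\|\le2K+\|U\|$, we obtain $\|W\|^2=o_p(1)(1+\|U\|)$. Therefore $\|U\|\le o_p(1)(1+\|U\|)^{1/2}$, which implies $\|U\|=o_p(1)$. ∎

The next lemma compares the closest pair with a trial pair.

**Lemma A.3.** *Assume (D-ii), (D-iii) and $\lambda_0=o(\Delta)$. Let $x_i^\circ=\mu_i+u_i^\circ\in\mathcal C_i$ be independent of $x_0$. Suppose that, for some random scalars $c_i$,*
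$$\sum_{j=1}^N\big(z_j^Tu_i^\circ-c_i1\{j\in J_i\}\big)^2=o_p(d\Delta),\qquad i=1,2.\tag{A.15}$$
*Then $\|\omega\|^2=\|x_2^\circ-x_1^\circ\|^2+o_p(\Delta)$. Moreover, $\|x_0-\hat x_i\|^2=\|x_0-x_i^\circ\|^2+o_p(\Delta)$ for $i=1,2$ and for $x_0$ from either population.*

*Proof.* Write $v_i=u_i-u_i^\circ=\sum_{j\in J_i}a_jz_j$, where $\sum_{j\in J_i}a_j=0$, and let $a=(a_1,\dots,a_N)^T$. Either alternative in (D-iii) gives $N\lambda_0=o(d)$, so $\sum_j(\mu^Tz_j)^2=o_p(d\Delta)$. Together with (A.15) and the Cauchy–Schwarz inequality, this gives a random $R$ with $R^2=o_p(d\Delta)$ such that
$$|y^Tv_i|\le R\|a\|\quad\text{for }y\in\{\mu,u_1^\circ,u_2^\circ\},\ i=1,2.$$

The matrix $E(G)$ is diagonal with entries of order $d$. By Lemma 3, the eigenvalues of $G$ lie in $[cd,Cd]$ w.h.p. Since $\|\omega\|\le\|x_2^\circ-x_1^\circ\|$,
$$cd\|a\|^2\le\|v_2-v_1\|^2\le2|(x_2^\circ-x_1^\circ)^T(v_2-v_1)|\le12R\|a\|.$$
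Thus $\|a\|\le CR/d$ w.h.p. It follows that $\|v_i\|^2$ and all the above products $y^Tv_i$ are $o_p(\Delta)$. By independence, $z_0^Tv_i=o_p(\Delta)$ as well. Expanding the squared norms completes the proof. ∎

### Proof of Theorem 3

Apply Lemma A.3 with $x_i^\circ=\bar x_i$ and $c_i=\operatorname{tr}(\Sigma_i)/n_i$. The left side of (A.15) has expectation at most $(V_0+N\tau_0)/n$, and $V_0/n=o(d\Delta)$ by (D-i). Under the first alternative in (D-iii),
$$\frac{N\tau_0}{nd\Delta}=\frac{N\tau_0^{1/2}}d\cdot\frac{\tau_0^{1/2}}{n\Delta}\to0.$$
Under the second, the same ratio is $O(\lambda_0/\Delta)=o(1)$. Hence (A.15) holds.

Lemma A.3 gives $\|\omega\|^2=\hat\Delta_*+o_p(\Delta)$. Lemma 3 and $\mu^T\bar z_i=o_p(\Delta)$ give $\hat\Delta_*=\Delta_*\{1+o_p(1)\}$. In particular, the data are separable w.h.p. By (2), (A.4) and Lemma A.3, for $x_0\in\pi_i$,
$$\|\omega\|^2\hat y_{BC}(x_0)=(-1)^i\Delta+\frac{\hat\kappa}{\hat\Delta_*}\big(\hat\Delta_*-\|\omega\|^2\big)+o_p(\Delta).$$
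Since $E|\hat\kappa|\le\Delta_*$, the middle term is $o_p(\Delta)$. The result follows. ∎

### Proof of Theorem 4

For sufficiency, use (A.14) when the first term in (C-iv) tends to zero. Use Theorem 3 when the second does.

The BC-SVM is a separating rule, so (C-i) and (C-ii) are necessary. Assume (C-i), and suppose that (C-iv) fails. Along a subsequence, $\Delta=O(d/N)$ and one of the following holds:

1. $d=O(N^{4/q}\lambda)$;
2. $d^2=O(NV)$;
3. $N^{4/q}\lambda/d\to0$, $NV/d^2\to0$ and $Nd\Delta=O(V)$.

*Cases 1 and 2.* Let $\pi_1=N_d(\mu_1,M_1I_d)$. Choose constants $M_1,M_2$ such that $M_1d/(2n_1)\ge4\Delta$ and $M_2/(3n_2)\ge2M_1/n_1$. We construct $\pi_2$ so that, with probability bounded away from zero,
$$\mu_2\in\mathcal C_2\quad\text{and}\quad\operatorname{tr}(S_2)\ge M_2d/3.\tag{A.16}$$

In Case 1, (C-i) gives $\lambda=o(d)$, so $N\to\infty$. Let $\pi_2$ be the law of $\mu_2+M_2^{1/2}\zeta$, where $\zeta\in\mathbb R^d$ is as in (A.2) with $m=\lceil(d/\lambda)^{q/2}\rceil$. Split the second sample into two nearly equal groups, and reverse the signs of the labels in one group. Lemma A.1 applies with $p=1$ and $\Lambda\asymp N^2/m\ge c$. So, with probability at least $c$, two noise vectors are opposite, and then $\mu_2\in\mathcal C_2$. Also,
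$$\operatorname{tr}(S_2)\ge M_2d-\|\bar z_2\|^2=M_2d\{1+o_p(1)\}.$$

In Case 2, let the noise of $\pi_2$ be $0$ with probability $1/n_2$, and $N_d(0,M_2I_d)$ otherwise. Its squared norm has variance $O(d+d^2/N)=O(V)$. With probability at least $1/e$, exactly one noise vector is zero. Given this event, $\mu_2\in\mathcal C_2$ and $\operatorname{tr}(S_2)=M_2d(1-1/n_2)+o_p(d)$.

In both cases, the pairs belong to one class $\mathcal P(K)$, and (A.16) has probability at least $c$. W.h.p., $\operatorname{tr}(S_1)\le2M_1d$ and the conclusion of Lemma A.2 holds. On the intersection of these events, $\hat\kappa\le0$ and $\hat y(\mu_1)\ge0$. Thus $\hat y_{BC}(\mu_1)\ge0$, and by symmetry the conditional error for $\pi_1$ is at least $1/2$.

*Case 3.* Let $\varepsilon^2=16N\Delta/d$, which is $O(V/d^2)=o(1)$. Let $z_j$ be $R_j$ times an independent uniform unit vector, where
$$R_j^2=\frac{n_1d}N(1+\varepsilon\sigma_j)\quad(j\in J_1),\qquad R_j^2=\frac{n_2d}N\quad(j\in J_2),$$
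and the $\sigma_j$ are independent random signs. Projections have bounded $q$th moments, and $\operatorname{Var}(R_j^2)\le16Nd\Delta=O(V)$. Hence the pairs belong to one class $\mathcal P(K)$ and satisfy (D-ii) and (D-iii). Put
$$A_i=\sum_{j\in J_i}\frac{R_j^2}{n_i^2},\qquad H_i=\Big(\sum_{j\in J_i}R_j^{-2}\Big)^{-1},\qquad u_i^\circ=\sum_{j\in J_i}\frac{H_i}{R_j^2}z_j.$$
The coefficients of $u_i^\circ$ are $O(1/N)$. Given the radii, the products $z_j^Tz_k$, $j<k$, are centered and uncorrelated, with variances $O(d)$. With $c_i=H_i$, the left side of (A.15) is therefore $O_p(d)$. This is $o_p(d\Delta)$, since (C-i) gives $\Delta\to\infty$.

The same variance calculation shows that $\|u_i^\circ\|^2-H_i$, $\|\bar z_i\|^2-A_i$, $u_1^{\circ T}u_2^\circ$ and $\bar z_1^T\bar z_2$ are $O_p(d^{1/2}/N)$. The variables $z_0^Tu_i^\circ$, $\mu^Tu_i^\circ$, $\mu^T\bar z_i$ and $\mu^Tz_0$ are $O_p\{(d/N)^{1/2}+\Delta^{1/2}\}$. All are $o_p(\Delta)$ by (C-i). By Lemma A.3 and (A.3), the following identities hold up to $o_p(\Delta)$ when $x_0\in\pi_2$:
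$$\|\omega\|^2=\Delta+H_1+H_2,\qquad \|\omega\|^2\hat y(x_0)=\Delta+H_1-H_2,$$
$$\hat\Delta_*=\Delta+A_1+A_2,\qquad \hat\kappa=A_1-A_2.$$

Let $\bar\sigma$ be the mean of the $n_1$ signs. Then $A_2=H_2=d/N$, $A_1=(d/N)(1+\varepsilon\bar\sigma)$, and
$$A_1-H_1=\frac dN\cdot\frac{\varepsilon^2(1-\bar\sigma^2)}{1-\varepsilon\bar\sigma}=16\Delta(1-\bar\sigma^2)+o(\Delta).$$
In particular, $\hat\kappa/\hat\Delta_*=o_p(1)$. It follows that
$$\|\omega\|^2\hat y_{BC}(x_0)=\Delta-(A_1-H_1)\Big(1-\frac{\hat\kappa}{\hat\Delta_*}\Big)+o_p(\Delta)=\Delta\{1-16(1-\bar\sigma^2)+o_p(1)\}.$$
Since $E\bar\sigma^2\le1/2$, Markov's inequality gives $P(\bar\sigma^2\le3/4)\ge1/3$. Hence $e(2)\ge1/3-o(1)$. ∎

### Proof of Corollary 2

Substitute $\lambda=1$ and $V=d$ into Lemma 1 and Theorems 1, 2 and 4. Here $NV/d^2\to0$, and (C-i) implies $V/(Nd\Delta)\to0$. Since $N^{4/q}/(d\Delta)\le(N^{2/q}/\Delta)^2$, condition (C-ii) is equivalent to $\beta>4\gamma/q-1$. The thresholds follow. The last three infima occur at $\gamma=3q/(8+q)$, as $\gamma\uparrow q/4$, and at $\gamma=2q/(4+q)$, respectively. ∎

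### Proof of Theorem 5

(i) Use Case I of (A.11) with $\lambda=1$, so that $p\Delta\le c_0$ for large $d$. Put
$$\Omega=\operatorname{diag}\{4p(1-p)\theta^2,\ pE(\zeta\zeta^T)\}.$$
By (A.2), $\|\Omega\|\le Cp\Delta\le1/2$ when $c_0$ is small. Replace the typical component of $\pi_i$ by the Gaussian law with the same mean and with covariance $(I_d-\Omega)/(1-p)$. The eigenvalues of this matrix lie in $[1/2,2]$. The means are unchanged, $\Sigma_i=I_d$, and projections still have bounded $q$th moments.

For an atypical observation, $\|x-\mu_i\|^2=d+O(\Delta)$. The overall mean of this quantity is $d$, so its mean over the typical component is $d+O(p\Delta)$. Its variance over that component is $O(d)$. Hence its total variance is $O(d+p\Delta^2)=O(d)$.

The proofs of separability and of (A.13) are unchanged, because the typical components are still nondegenerate Gaussian translates of each other. Now $p\to0$, and $\Lambda\to\infty$ by (A.12). Lemma A.1 gives $P(\mathcal T)\to1$, which proves (i).

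(ii) Apply Lemma A.1 with $p=1$ and $m=d$, as in Case 1 of the proof of Theorem 4. It gives $\mu_2\in\mathcal C_2$ w.h.p. By Lemma A.2, w.h.p. $\|\omega\|^2\ge d/N$, and for $x_0\in\pi_1$,
$$\hat y(x_0)\ge1-\frac{2\Delta^{1/2}}{\|\omega\|}+\frac{2\omega^Tz_0}{\|\omega\|^2}=1+o_p(1).$$
Finally, $\operatorname{tr}(S_i)=d\{1+o_p(1)\}$ and $\hat\Delta_*\ge\|\omega\|^2$, so $\hat\kappa/\hat\Delta_*=o_p(1)$. Both classifiers therefore assign $x_0$ to $\pi_2$ w.h.p. ∎
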